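# A cube law for chattering in queue-based resource allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a convex program whose constraints are enforced by queues with bounded, nondegenerate noise. The decision set is compact and convex, the data are Lipschitz, and a Slater point exists. We determine, up to a factor $O(\log(1/\varepsilon))$ and an additive constant, the least mean backlog compatible with an optimality gap $\varepsilon$ and a mean change of allocation $s$ per time slot. If some multiplier is nonzero, every policy needs a backlog of order at least $\min\{s^{-1/3},1/\varepsilon\}$. For nondegenerate polyhedral and smooth programs we find the exact order. In these two classes, with affine constraints and $s\ge\varepsilon^3$, a sampled form of the proximally regularized saddle point dynamics attains the optimal backlog within a factor $O(\sqrt{\log(1/\varepsilon)})$, using the physical queues as multipliers.**

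***Index Terms*—Saddle point dynamics, proximal method, stochastic network optimization, switching cost.**

## I. Introduction

When each constraint of a convex program balances the input and output of a buffer, the buffer content behaves as a Lagrange multiplier. MaxWeight scheduling and its relatives [2], [3] exploit this by minimizing the Lagrangian at the prices given by the queues. Their drawback is *chattering*: without strict convexity the minimizer keeps jumping, and each jump means rerouting traffic or switching servers.

To avoid this, Goldsztajn and Paganini [1] add a proximal term to the Lagrangian, and prove that the resulting saddle point dynamics converge for general convex programs. Their model is deterministic. In a real system, random arrivals keep displacing the queues, so the allocation never settles. We ask how much chattering is then unavoidable, and whether proximal regularization removes the rest.

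Let $q^*(\varepsilon,s)$ be the least mean backlog among causal policies with optimality gap at most $\varepsilon$ and mean change of allocation at most $s$ per slot. We characterize $q^*$ within a logarithmic factor by a static quantity attached to the program (Theorems 3 and 5). When a multiplier is nonzero, this yields the *cube law*

$$q^*(\varepsilon,s)+1\ \ge\ c\,\min\{s^{-1/3},\,1/\varepsilon\}. \tag{1}$$

The exponent has a simple explanation. Noise moves a queue by $q$ in about $q^2$ slots, so the allocation must be corrected by about $1/q$ once in that time. The alternative $1/\varepsilon$ corresponds to a constant, overprovisioned allocation.

Under regularity conditions we obtain the exact order of $q^*$ (Theorem 7). For a polyhedral program with a unique nonzero multiplier there is a sharp change of regime at a large backlog $q$. If $s\le c/q^3$, the gap is at least of order $1/q$, which a constant allocation already achieves. If $s\ge C/q^3$, a gap $e^{-cq}$ is achievable.

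The policy behind these upper bounds is centralized and knows the whole program. For nondegenerate polyhedral and smooth programs with affine constraints, we then show that the dynamics of [1] come within a factor $O(\sqrt{\log(1/\varepsilon)})$ of $q^*$ when $s\ge\varepsilon^3$ (Theorem 8 and Corollary 9). They only need to be sampled and given suitable gains. They keep their decomposition, and use neither arrival rate estimates nor virtual queues.

Section II sets up the model, Section III establishes the tradeoff, and Section IV analyzes the proximal controller. Section V treats a cloud computing example and Section VI concludes. One lemma is proved in the Appendix.

### A. Background and prior work

For the problem of minimizing $f(x)$ subject to $g(x)\le0$, the dynamics of [1] are

$$\dot z=\bar x-z,\qquad \dot\nu=[g(\bar x)]^+_\nu,\qquad \bar x=\operatorname*{argmin}_x\Big\{f(x)+\nu^\top g(x)+\tfrac12\|x-z\|^2\Big\}, \tag{2}$$

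where the projection keeps $\nu\ge0$. Discrete precursors appear in [4], [5], and exponential rates under strong convexity in [6]. In a deterministic network, the proximal backpressure algorithm of [7] has bounded queues and a vanishing gap.

With noise and no restriction on switching, drift-plus-penalty control gives backlog $O(1/\varepsilon)$ [3]. Berry and Gallager [8] proved a lower bound of order $\varepsilon^{-1/2}$ for one queue with strictly convex cost. Neely extended it to several queues, attained it within a factor $\log(1/\varepsilon)$, and identified logarithmic regimes [9], [10]. Backlogs have also been reduced by subtracting the multiplier from the queue [11] and by momentum [12]. The terms $\varepsilon^{-1/2}$ and $\log(1/\varepsilon)$ in our lower bounds are the counterparts of [8]–[10]. Our contribution there is the dependence on $s$.

Switching has been studied through competitive analysis [13], through stability under reconfiguration delays [14], [15], and as an added cost in MaxWeight [16]. We know of no earlier result giving the joint order of gap, backlog and switching for convex programs.

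Two of our tools have clear precedents. The policy of Section III combines hysteresis, classical for a single queue [17], with a drift that grows near the boundary, as in [18]. The perturbation of the saddle point in Lemma 10 adapts the gap arguments of [19], [20].

## II. Problem formulation

Consider the program

$$\underset{x\in X}{\text{minimize}}\ f(x),\quad\text{subject to } g(x)\le0. \tag{3}$$

- $X\subset\mathbb R^n$ is compact and convex, so fractional allocations are allowed.
- $f$ and the components of $g:X\to\mathbb R^m$ are convex and Lipschitz.
- Some $x^\circ\in X$ satisfies $g(x^\circ)<0$.

Let $f^*$ be the optimal value. Fix a solution $\hat x$ and a multiplier $\hat\nu\ge0$, so that

$$f(x)+\hat\nu^\top g(x)\ge f^*\quad\forall\,x\in X. \tag{4}$$

The value $g_i(x)$ is the mean net input to queue $i$. Starting from $Q_0=0$,

$$Q_{t+1}=[Q_t+g(x_t)+w_t]^+=Q_t+g(x_t)+w_t+I_t, \tag{5}$$

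where $I_t\ge0$ is unused service. A *policy* selects $x_t\in X$ from the past noise and independent randomness. Let $\mathcal F_t$ be the history up to and including $x_t$. Given $\mathcal F_t$, the noise $w_t$ has a prescribed law that may depend on $x_t$, with

$$\mathbb E[w_t\mid\mathcal F_t]=0,\qquad \|w_t\|\le B,\qquad \mathbb E[w_tw_t^\top\mid\mathcal F_t]\succeq\sigma^2\,\mathrm{Id}.$$

Here $B\ge1$ and $\sigma>0$. The last condition is needed only for lower bounds.

Write $\operatorname{avg}(Z_t)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EZ_t$. The *gap*, *backlog* and *chatter* of a policy are, respectively,

$$\operatorname{avg}(f(x_t))-f^*,\qquad \operatorname{avg}(\|Q_t\|),\qquad \operatorname{avg}(\|x_{t+1}-x_t\|).$$

For $0<\varepsilon\le1/2$ and $s>0$, let $q^*(\varepsilon,s)$ be the infimum of the backlog over policies with gap at most $\varepsilon$ and chatter at most $s$.

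The positive constants $c,C$ may change from line to line. They depend on the program and the noise law, but not on $\varepsilon$, $s$ or the policy. The symbol $\asymp$ means equality up to such constants. We use two standard results.

- *Azuma–Hoeffding* [21]: for scalar martingale differences bounded by $B$, the largest absolute partial sum over $h$ steps exceeds $y$ with probability at most $2e^{-y^2/(2hB^2)}$.
- *Hoffman* [22]: for a fixed matrix $M$, the distance from $x$ to a nonempty set $\{y:My\le v\}$ is at most $C_M\|[Mx-v]^+\|$.

By (4), the *excess*

$$e_t=f(x_t)-f^*+\hat\nu^\top\big(g(x_t)+I_t\big)$$

is nonnegative. It is also bounded.

*Lemma 1:* If a policy has finite backlog, then its gap equals $\operatorname{avg}(e_t)$.

*Proof:* By (5), $\sum_{t<T}\mathbb E[g(x_t)+I_t]=\mathbb EQ_T$. The increments of $Q_t$ are bounded. So if $\mathbb E\|Q_T\|\ge aT$ for some $a>0$ and arbitrarily large $T$, then $\sum_{t<T}\mathbb E\|Q_t\|$ is of order $T^2$ along these times, and the backlog is infinite. Hence $\mathbb EQ_T=o(T)$. ∎

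The next definition measures which drifts can be produced cheaply by nearby allocations.

*Definition 1:* A radius $r\in(0,1]$ is *$(\varepsilon,D)$-attainable from* $z\in X$ if for every $d\in\mathbb R^m$ with $\|d\|\le r$ there is $y\in X$ such that

$$g(y)\le d,\qquad f(y)\le f^*-\hat\nu^\top d+\varepsilon,\qquad \|y-z\|\le D. \tag{6}$$

Let $r(\varepsilon,s)$ be the supremum of the radii $r$ that are $(\varepsilon,s/r^2)$-attainable from some point.

*Lemma 2:* We have $r(\varepsilon,s)\ge c\varepsilon$ and $q^*(\varepsilon,s)\le C/\varepsilon$. If $\hat\nu\ne0$, then $r(\varepsilon,s)\le C\max\{\varepsilon,s^{1/3}\}$.

*Proof:* The point $y=\hat x+c\varepsilon(x^\circ-\hat x)$ satisfies $f(y)\le f^*+\varepsilon/2$ and $g_i(y)\le-c'\varepsilon$ for all $i$. Taking $z=y$ proves the first bound. Under the constant allocation $y$,

$$\mathbb E[Q_{t+1,i}^2-Q_{t,i}^2\mid\mathcal F_t]\le-2c'\varepsilon Q_{t,i}+C,$$

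and summing over $t$ proves the second.

Now let $\hat\nu_i>0$. Let $y_\pm$ satisfy (6) with $D=s/r^2$ and $d$ equal to $\pm r$ times the $i$th unit vector. Then $f(y_+)\le f^*-\hat\nu_ir+\varepsilon$, while (4) gives $f(y_-)\ge f^*+\hat\nu_ir$. Since $f$ is Lipschitz, $2\hat\nu_ir\le\varepsilon+Cs/r^2$. ∎

## III. The tradeoff

### A. Lower bounds

One of the bounds needs the following condition. It says that a long spell of light traffic cannot be followed at zero excess. The maximum is taken componentwise.

*Assumption 1:* There are $v\in\mathbb R^m$ and $p\in(0,1)$ such that $\mathbb P(w_t\le v\mid\mathcal F_t)\ge p$ under every allocation, and

$$c_0:=\min_{x\in X}\big\{f(x)+\hat\nu^\top\max(g(x),-v)\big\}-f^*>0.$$

*Theorem 3:* We have $q^*(\varepsilon,s)+1\ge c/r(\varepsilon,s)$. In particular, (1) holds if $\hat\nu\neq0$. Under Assumption 1, also $q^*(\varepsilon,s)+1\ge c\log(1/\varepsilon)$.

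*Proof:* Take a policy with gap at most $\varepsilon$, chatter at most $s$ and finite backlog $q-1$. Fix an integer $h\ge1$. Over the window $t\le j<t+h$, let $y$, $d$, $\bar e$ and $\bar w$ be the means of $x_j$, $g(x_j)+I_j$, $e_j$ and $w_j$. Convexity and (5) give

$$g(y)\le d,\qquad f(y)\le f^*-\hat\nu^\top d+\bar e,\qquad d=\frac{Q_{t+h}-Q_t}{h}-\bar w. \tag{7}$$

By Lemma 1, the nonnegative variable

$$Z_t=\frac{\bar e}{\varepsilon}+\frac{\|y-x_t\|}{hs}+\frac{\|Q_t\|+\|Q_{t+h}\|}{q}$$

has $\operatorname{avg}(Z_t)\le4$. So there are a time $t$ and a history for which $\mathbb E[Z_t\mid\mathcal F_t]\le5$. From now on we condition on this history, which fixes $x_t$ and $Q_t$.

*Claim I: the window produces a ball of drifts.* Consider the convex set

$$\mathcal D=\{\mathbb E[\chi d]:\ \chi\text{ a random variable},\ 0\le\chi\le2,\ \mathbb E\chi=1\}.$$

For a unit vector $a$, put $M=-a^\top\bar w$. Then $\mathbb EM=0$, $\mathbb EM^2\ge\sigma^2/h$, and $\mathbb EM^4\le C/h^2$ by Azuma–Hoeffding. Hölder's inequality gives $\mathbb E|M|\ge c/\sqrt h$.

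Choose $\chi=1+\frac12(\operatorname{sign}M-\mathbb E\operatorname{sign}M)$. By (7),

$$a^\top\mathbb E[\chi d]\ \ge\ \tfrac12\mathbb E|M|-10q/h .$$

For $h=\lceil Cq^2\rceil$ with $C$ large, this is at least $c'/\sqrt h$ for every $a$. Being convex, $\mathcal D$ therefore contains a closed ball about the origin of radius $10r$, where $r=c''/\sqrt h$ and $c''\le1$.

*Claim II: this $r$ is attainable.* Given $\|d'\|\le r$, write $10d'=\mathbb E[\chi d]$ and set

$$y'=0.9\,\hat x+0.1\,\mathbb E[\chi y],\qquad z=0.9\,\hat x+0.1\,x_t .$$

We have $\mathbb E[\chi\bar e]\le10\varepsilon$ and $\mathbb E[\chi\|y-x_t\|]\le10hs$. By (7) and Jensen's inequality, $y'$ satisfies (6) for the drift $d'$, with $D=hs\le s/r^2$. Thus $r(\varepsilon,s)\ge c/q$. Inequality (1) now follows from Lemma 2.

For the last assertion, select the window with $h=\lceil Cq\rceil$ instead, where $C$ is so large that $5q\|\hat\nu\|/h\le c_0/2$. With probability at least $p^h$, every $w_j$ in the window is at most $v$. On that event (7) gives $d\ge\max(g(y),-v)-Q_t/h$, and so $\bar e\ge c_0/2$. Hence $5\varepsilon\ge p^hc_0/2$. Since $q\ge1$, this implies $q\ge c\log(1/\varepsilon)$. ∎

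### B. Upper bound

A drift of order $1/q$ alone lets the queues empty too often. We use a ladder of increasingly strong drifts near the boundary, arranged so that the strong ones are rarely needed. The following lemma is proved in the Appendix.

*Lemma 4:* Let $N\ge1$ and $0<u_0\le\dots\le u_N\le1$. Let $w_t$ be scalar martingale differences bounded by $B$. For a level $k_t\in\{0,\dots,N\}$, put $v_t=-u_0$ if $k_t=0$ and $v_t=u_{k_t}$ otherwise, and let

$$Y_{t+1}=[Y_t+v_t+w_t]^+=Y_t+v_t+w_t+I'_t .$$

There are a constant $Y_0\ge0$ and a causal rule, changing the level by at most one per slot, such that for every $k$,

$$\operatorname{avg}(Y_t)\le C\sum_{j=0}^N\frac1{u_j},\qquad \operatorname{avg}(I'_t)\le C4^{-N}u_0,$$

$$\operatorname{avg}\big(\mathbf 1\{k_t=k\}\big)\le C4^{-k},\qquad \operatorname{avg}\big(\mathbf 1\{\{k_t,k_{t+1}\}=\{k,k+1\}\}\big)\le C4^{-k}u_0^2 .$$

Here $C$ depends only on $B$.

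*Theorem 5:* Let $N=\lceil\log_2(1/\varepsilon)\rceil$ and $0<r_0\le\dots\le r_N\le1$. Suppose each $r_k$ is $(2^k\varepsilon,\,2^ks/r_0^2)$-attainable from the same point $z$. Then

$$q^*(\varepsilon,s)\le C\sum_{k=0}^N\frac1{r_k}.$$

In particular, $q^*(\varepsilon,s)\le C\log(1/\varepsilon)/r(\varepsilon,s)$ for every program (3).

*Proof:* Let $y^i_k$ be the allocation that attainability of $r_k$ provides for the drift along the $i$th axis equal to $-r_0$ if $k=0$, and to $r_k$ otherwise. Fix $0<\kappa\le1/m$. Apply Lemma 4 to each coordinate $i$ of the noise with $u_k=\kappa r_k$. This gives levels $k^i_t$ and vectors $Y_t$, $v_t$, $I'_t$. Use the allocation

$$x_t=(1-m\kappa)\hat x+\kappa\sum_{i=1}^m y^i_{k^i_t}.$$

By convexity,

$$g(x_t)\le v_t,\qquad f(x_t)\le f^*-\hat\nu^\top v_t+\kappa\varepsilon\sum_i2^{k^i_t}.$$

The first inequality gives $Q_t\le Y_t$ by induction, which bounds the backlog. Since $Y_T\ge0$, we have $-\sum_{t<T}\mathbb Ev_t\le Y_0+\sum_{t<T}\mathbb EI'_t$. So the gap is at most

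$$C\kappa4^{-N}+C\kappa\varepsilon\sum_k2^k4^{-k}\le C\kappa\varepsilon .$$

A transition between levels $k$ and $k+1$ in one coordinate contributes at most $3\kappa2^ks/r_0^2$ to $\|x_{t+1}-x_t\|$. Its frequency is at most $C4^{-k}\kappa^2r_0^2$. So the chatter is at most $C\kappa^3s$. These constants do not depend on $\kappa$, and a small fixed $\kappa$ meets both constraints.

For the last assertion, take all $r_k$ equal. ∎

### C. Exact orders

Let $P(d)=\min\{f(y):y\in X,\ g(y)\le d\}$. We distinguish three classes of programs.

*Definition 2:*

- The program has *order* $\alpha\ge1$ if, for all small $r$, the radius $r$ is $(Cr^\alpha,Cr)$-attainable from $\hat x$, and $\max_{\|d\|\le r}\{P(d)+\hat\nu^\top d-f^*\}\ge cr^\alpha$.
- In the *polyhedral case*, $X$ is a polytope, $g$ is affine, the multiplier is unique, and $f$ is a maximum of finitely many affine functions. We put $f_0=f$.
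- In the *smooth case*, $X$ is a polytope, $g$ is affine, the multiplier is unique, and $f$ is $C^2$ near $X$. We put $f_0(x)=f^*+\nabla f(\hat x)^\top(x-\hat x)$.

In the last two cases, $S$ denotes the solution set of (3) with objective $f_0$. The smooth case further requires strict complementarity and second order sufficiency: $\hat x$ lies in the relative interior of $S$, and $\nabla^2f(\hat x)$ is positive definite on $H=\operatorname{span}(S-\hat x)$.

In the smooth case, the objectives $f$ and $f_0$ have the same optimality conditions at $\hat x$, hence the same optimal value and multiplier. Any solution for $f$ lies in $S$ and satisfies $f=f_0$ there, so it equals $\hat x$.

Define

$$\Psi(x)=f(x)+\hat\nu^\top g(x)-f^*+\sum_{\hat\nu_i>0}|g_i(x)|+\sum_{\hat\nu_i=0}[g_i(x)]^+ .$$

This function is nonnegative on $X$ and vanishes only at solutions. Define $\Psi_0$ likewise with $f_0$.

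*Lemma 6:* In the polyhedral and smooth cases:

(a) For every $y_0\in S$ and $\|d\|\le c$, there is $y\in X$ with $g(y)\le d$, $f_0(y)\le f^*-\hat\nu^\top d$ and $\|y-y_0\|\le C\|d\|$.

(b) $\Psi_0(x)\ge c\operatorname{dist}(x,S)$ on $X$.

*Proof:* The value function for $f_0$ is polyhedral and finite near $0$, with the single subgradient $-\hat\nu$ at $0$. So it equals $f^*-\hat\nu^\top d$ near $0$. The constraints $y\in X$, $g(y)\le d$ and $f_0(y)\le f^*-\hat\nu^\top d$ thus form a feasible linear system, which $y_0$ violates by $O(\|d\|)$. Hoffman's bound gives (a). It also gives (b), because $[f_0(x)-f^*]^++\|[g(x)]^+\|\le C\Psi_0(x)$. ∎

*Remark 1:* The smooth case has order $2$ if $\hat\nu\ne0$ and $\nabla^2f(\hat x)\succ0$. Attainability follows from Lemma 6(a) and Taylor's formula. Conversely, suppose $\hat\nu_i>0$, $d_i=-r$ and $g(y)\le d$. Then $\|y-\hat x\|\ge cr$, so $f(y)+\hat\nu^\top d-f^*\ge f(y)-f_0(y)\ge cr^2$.

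*Theorem 7:* Let $\hat\nu\ne0$. For all small $\varepsilon$ and all $s>0$:

(a) If the multiplier is not unique, then $q^*(\varepsilon,s)\asymp1/\varepsilon$.

(b) If the program has order $\alpha$, then
$$q^*(\varepsilon,s)\asymp\varepsilon^{-1/\alpha}+\min\{s^{-1/3},1/\varepsilon\}.$$

(c) In the polyhedral case, under Assumption 1,
$$q^*(\varepsilon,s)\asymp\log(1/\varepsilon)+\min\{s^{-1/3},1/\varepsilon\}.$$
The upper bound in (c) does not need Assumption 1.

*Proof:* If $\nu'$ is another multiplier, then (6) implies $(\hat\nu-\nu')^\top d\le\varepsilon$, so $r(\varepsilon,s)\le C\varepsilon$. Under order $\alpha$, (6) implies $r(\varepsilon,s)\le C\varepsilon^{1/\alpha}$. All the lower bounds now follow from Theorem 3.

The upper bound $C/\varepsilon$ always holds by Lemma 2. Let $\bar r$ be a small constant. For (b), apply Theorem 5 with $z=\hat x$ and

$$r_0=c\min\{\varepsilon^{1/\alpha},s^{1/3}\},\qquad r_k=\min\{2^{k/\alpha}r_0,\bar r\}.$$

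For small $c$ we have $Cr_k^\alpha\le2^k\varepsilon$ and $Cr_k\le2^ks/r_0^2$, as required. For (c), use Lemma 6(a) with $r_0=c\min\{1,s^{1/3}\}$ and $r_k=\min\{2^kr_0,\bar r\}$. In both cases $\sum_k1/r_k\le C/r_0+C\log(1/\varepsilon)$. ∎

## IV. Proximal saddle point dynamics

We now work in the polyhedral or smooth case. Write $g(x)=Ax+\lambda$, and choose the units of $x$ so that $\|A\|\le1/2$. The controller has two parameters, a frame length $h$ and a gain $K$. Put $\theta=K/\sqrt h$ and

$$\bar x(z,\nu)=\operatorname*{argmin}_{x\in X}\Big\{\theta f(x)+\nu^\top g(x)+\tfrac12\|x-z\|^2\Big\}.$$

This is the mapping in (2) for the objective $\theta f$. It does not depend on $\lambda$. As a proximal mapping evaluated at $z-A^\top\nu$, it is $1$-Lipschitz in $z$ and $\frac12$-Lipschitz in $\nu$. Starting from a fixed $z_0\in X$, the policy is

$$\nu_k=Q_{kh}/h,\qquad x_t=\bar x(z_k,\nu_k)\ \text{ for } kh\le t<(k+1)h,\qquad z_{k+1}=\bar x(z_k,\nu_{k+1}). \tag{8}$$

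Thus the queues take a unit step of the dual equation in (2), and the controller then takes a unit step of the primal equation. Without noise, this is a predictor-corrector scheme of the kind studied in [4], [5].

*Theorem 8:* In the polyhedral and smooth cases there is a constant $K_0\ge1$ with the following property. Suppose $K_0\le K\le c\sqrt h$, and in the smooth case also $K\ge K_0\sqrt{\log h}$. Then the policy (8) has

$$\text{backlog}\le CK\sqrt h,\qquad\text{chatter}\le Ch^{-3/2},\qquad\text{gap}\le\begin{cases}Ce^{-cK^2}&\text{(polyhedral)},\\ C/h&\text{(smooth)}.\end{cases}$$

*Corollary 9:* Let $\hat\nu\ne0$. Assume either the polyhedral case with Assumption 1, or the smooth case with $\nabla^2f(\hat x)\succ0$. For small $\varepsilon$ and $s\ge\varepsilon^3$, there are $K$ and $h$ for which (8) has gap at most $\varepsilon$, chatter at most $s$, and backlog at most $C\sqrt{\log(1/\varepsilon)}\;q^*(\varepsilon,s)$.

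*Proof:* Take $K=C\sqrt{\log(1/\varepsilon)}$. Take $h=\lceil C'\max\{K^2,s^{-2/3}\}\rceil$ in the polyhedral case and $h=\lceil C'\max\{1/\varepsilon,s^{-2/3}\}\rceil$ in the smooth case. Compare Theorem 8 with Theorem 7, using Remark 1. ∎

### A. The noiseless step

Since $\theta$ is small, we need contraction estimates that are explicit in $\theta$. For $\zeta=(z,\nu)\in X\times\mathbb R^m_+$, define $\Phi(\zeta)=(z^+,\nu^+)$ by

$$x=\bar x(z,\nu),\qquad\nu^+=[\nu+g(x)]^+,\qquad z^+=\bar x(z,\nu^+).$$

Let $\bar x_0$ and $\Phi_0$ be the same mappings for the objective $f_0$. Put $W=S\times\{\theta\hat\nu\}$ and $\delta(\zeta)=\operatorname{dist}(\zeta,W)$. Put $\Delta(\zeta)=\|\zeta-(\hat x,\theta\hat\nu)\|$ in the smooth case, and $\Delta\equiv0$ in the polyhedral case.

*Lemma 10:* The following hold uniformly in $\theta\in(0,1]$.

(a) $\delta(\Phi_0(\zeta))\le\delta(\zeta)-c\min\{\delta(\zeta),\theta\}$.

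(b) $\Delta(\Phi(\zeta))\le\Delta(\zeta)$. For each $\rho>0$ there is $c_\rho>0$ such that $\Delta(\Phi(\zeta))\le\Delta(\zeta)-c_\rho\theta$ whenever $\Delta(\zeta)\ge\rho$.

(c) $\|\bar x(\zeta)-\bar x_0(\zeta)\|+\|\Phi(\zeta)-\Phi_0(\zeta)\|\le C\theta\min\{\Delta(\zeta),1\}$.

*Proof:* Write $L(x,\nu)=\theta f(x)+\nu^\top g(x)$ and

$$J^2=\|x-z\|^2+\|z^+-x\|^2+\|\nu^+-\nu\|^2 .$$

Each of $z^+$, $x$ and $\nu^+$ solves a strongly convex problem. So for all $y\in X$ and $\nu'\ge0$,

$$\begin{aligned}
L(z^+,\nu^+)+\tfrac12\|z^+-z\|^2+\tfrac12\|y-z^+\|^2&\le L(y,\nu^+)+\tfrac12\|y-z\|^2,\\
L(x,\nu)+\tfrac12\|x-z\|^2+\tfrac12\|z^+-x\|^2&\le L(z^+,\nu)+\tfrac12\|z^+-z\|^2,\\
L(x,\nu')+\tfrac12\|\nu^+-\nu\|^2+\tfrac12\|\nu'-\nu^+\|^2&\le L(x,\nu^+)+\tfrac12\|\nu'-\nu\|^2 .
\end{aligned}$$

Add them and use $|(\nu^+-\nu)^\top A(z^+-x)|\le J^2/4$:

$$L(x,\nu')-L(y,\nu^+)+\tfrac14J^2\le\tfrac12\|\zeta-(y,\nu')\|^2-\tfrac12\|\Phi(\zeta)-(y,\nu')\|^2. \tag{9}$$

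Let $y_0$ be a solution of (3), let $\hat\zeta=(y_0,\theta\hat\nu)$, and set

$$\Gamma=\tfrac12\|\zeta-\hat\zeta\|^2-\tfrac12\|\Phi(\zeta)-\hat\zeta\|^2 .$$

For $0\le\tau\le c\theta$, we choose $(y,\nu')$ within $C\tau$ of $\hat\zeta$ as follows.

- Put $\nu'_i=\theta\hat\nu_i+\tau\operatorname{sign}g_i(x)$ if $\hat\nu_i>0$, and $\nu'_i=\tau\mathbf 1\{g_i(x)>0\}$ otherwise. Then $\nu'\ge0$ and $L(x,\nu')\ge\theta f^*+\tau\Psi(x)$.
- Take $y$ from Lemma 6(a), with $d$ of norm $\tau$ and opposite to $\nu^+-\theta\hat\nu$. Since $f(y)\le f_0(y)+C\tau^2$, we get $L(y,\nu^+)\le\theta f^*-\tau\|\nu^+-\theta\hat\nu\|+C\tau^2$.

The right side of (9) is at most $\Gamma+C\tau J$. Also $J^2/4-C\tau J\ge\tau J-C'\tau^2$. Therefore

$$\Gamma\ge\tau\Sigma-C\tau^2,\qquad \Sigma:=\Psi(x)+\|\nu^+-\theta\hat\nu\|+J. \tag{10}$$

We combine this with two elementary inequalities:

$$\Gamma\le\|\zeta-\hat\zeta\|\big(\|\zeta-\hat\zeta\|-\|\Phi(\zeta)-\hat\zeta\|\big),\qquad \|\zeta-(x,\nu^+)\|\le J .$$

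For (a), apply (10) to the objective $f_0$, with $\hat\zeta$ the point of $W$ nearest to $\zeta$. Lemma 6(b) gives $\Sigma\ge c\delta(\zeta)$. Take $\tau=c'\min\{\delta(\zeta),\theta\}$.

Parts (b) and (c) are trivial in the polyhedral case. In the smooth case, $\tau=0$ gives the first assertion of (b). Suppose $\Delta(\zeta)\ge\rho$. If $\|x-\hat x\|\le\Delta(\zeta)/2$, then $\Sigma\ge\Delta(\zeta)/2$. Otherwise $\Delta(\zeta)\le2\operatorname{diam}X$, and by compactness $\Psi(x)$ is bounded below by a positive number depending on $\rho$. Either way $\Sigma\ge c'_\rho\Delta(\zeta)$. Take $\tau$ to be a sufficiently small multiple of $\theta$.

For (c), the optimality conditions show that

$$x=\bar x_0\big(z-\theta(\nabla f(x)-\nabla f(\hat x)),\,\nu\big),$$

and similarly for $z^+$. Both $x$ and $z^+$ lie within $C\min\{\Delta(\zeta),1\}$ of $\hat x$, and $\bar x_0$ is Lipschitz. ∎

### B. The effect of noise

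*Proof of Theorem 8:* Write $\zeta_k=(z_k,\nu_k)$, $\delta_k=\delta(\zeta_k)$ and $\Delta_k=\Delta(\zeta_k)$. For a random sequence put $\|Z\|_*=\limsup_k(\mathbb E\|Z_k\|^2)^{1/2}$. Define

$$\xi_k=\frac2h\sum_{i=1}^m\max_{j\le h}\Big|\sum_{t=kh}^{kh+j-1}w_{t,i}\Big| .$$

Iterating (5) within a frame gives

$$\Big\|\frac{Q_{kh+j}}h-\Big[\nu_k+\frac jh\,g(x_{kh})\Big]^+\Big\|\le\xi_k\qquad(0\le j\le h). \tag{11}$$

In particular $\|\zeta_{k+1}-\Phi(\zeta_k)\|\le2\xi_k$. By Azuma–Hoeffding, for $a\ge0$,

$$\mathbb P(\xi_k\ge a\mid\mathcal F_{kh})\le Ce^{-cha^2},\qquad \mathbb E[e^{a\xi_k}\mid\mathcal F_{kh}]\le Ce^{Ca^2/h}. \tag{12}$$

Lemma 10(a) and (c) give constants $c_1\le1/2$ and $C_1\ge1$ such that

$$\delta_{k+1}\le\delta_k-c_1\min\{\delta_k,\theta\}+C_1\theta\min\{\Delta_k,1\}+2\xi_k. \tag{13}$$

Fix a small $b\in(0,1)$. The requirements on $b$ below depend only on the program. Let $G_k$ be the event that $\delta_k\le b\theta$ and $\Delta_k\le2b$.

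*Claim I:* $\limsup_k\mathbb P(G_k^c)\le2e^{-cK^2}$ and $\|[\delta-\theta]^+\|_*\le C/\sqrt h$.

Choose $\rho=c_1b/(2C_1)$, and then $M\ge2C_1\max\{1,1/c_\rho\}$. By Lemma 10(b), the variable $R_k=M[\Delta_k-\rho]^+$ satisfies

$$R_{k+1}\le R_k-\min\{R_k,Mc_\rho\theta\}+2M\xi_k .$$

The choice of $M$ also gives

$$C_1\theta\min\{\Delta_k,1\}\le C_1\rho\theta+\tfrac12\min\{R_k,Mc_\rho\theta\}.$$

Adding (13), we see that $U_k=\delta_k+R_k$ obeys

$$U_{k+1}\le U_k-c_1\min\{U_k,\theta\}+c_1b\theta/2+C\xi_k .$$

Hence $V_k=[U_k-b\theta]^+$ obeys

$$V_{k+1}\le[V_k+C\xi_k-c_1b\theta/2]^+ .$$

Let $a=c'h\theta$ with $c'$ small, and recall that $h\theta^2=K^2$. By (12), if $K_0$ is large, the conditional mean of $e^{a(C\xi_k-c_1b\theta/2)}$ is at most $\beta=e^{-cK^2}\le1/2$. So $m_k=\mathbb E[e^{aV_k}\mathbf 1\{V_k>0\}]$ satisfies $m_{k+1}\le\beta(1+m_k)$, and $\limsup_km_k\le2\beta$.

The event $V_k=0$ implies $G_k$. Also $[\delta_k-\theta]^+\le V_k$ and $a\ge c'\sqrt h$. The claim follows.

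*Claim II:* $\|\delta\|_*+\|\Delta\|_*\le C/\sqrt h$.

Both norms are finite by Claim I and compactness of $X$. Substituting $\min\{\delta_k,\theta\}=\delta_k-[\delta_k-\theta]^+$ in (13) and applying Minkowski's inequality gives

$$\|\delta\|_*\le C/\sqrt h+C\theta\|\Delta\|_* . \tag{14}$$

This settles the polyhedral case. In the smooth case we must also control the slow motion along $S$. Let $p_k$ be the orthogonal projection of $z_k-\hat x$ on $H$, so that $\Delta_k\le\|p_k\|+\delta_k$. Work on $G_k\cap G_{k+1}$.

Call $i$ *slack* if $g_i(\hat x)<0$. For small $b$, each slack $i$ has $g_i(x_{kh})\le-2b$ and $\nu_{k,i}\le b$. Iterating (5),

$$Q_{(k+1)h,i}\le\max_{0\le j\le h}\Big\{\sum_{t=(k+1)h-j}^{(k+1)h-1}w_{t,i}-bj\Big\}.$$

Let $\eta_k$ be the sum of these maxima over the slack indices. Azuma–Hoeffding and a union bound over $j$ give $\mathbb E\eta_k^2\le C$.

The vector $z_k-z_{k+1}-\theta\nabla f(z_{k+1})-A^\top\nu_{k+1}$ is normal to $X$ at $z_{k+1}$. For small $b$ it is also normal at $\hat x$, because $X$ is a polytope. Since $\hat x$ is relatively interior to $S$, this vector is orthogonal to $H$. So are $\nabla f(\hat x)$ and the rows of $A$ that are not slack.

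Take the inner product with $p_{k+1}$. The Hessian is uniformly positive definite on $H$ near $\hat x$, and $\|z_{k+1}-\hat x-p_{k+1}\|\le\delta_{k+1}$. We obtain

$$(1+c\theta)\|p_{k+1}\|\le\|p_k\|+C\theta\delta_{k+1}+C\eta_k/h .$$

Outside $G_k\cap G_{k+1}$, the same inequality holds with a constant added, because $X$ is bounded. For large $K_0$, Claim I bounds the limiting probability of this event by $Ch^{-2}$. Consequently

$$\|p\|_*\le C\|\delta\|_*+\frac{C}{h\theta}\le C\|\delta\|_*+\frac C{\sqrt h}.$$

Together with (14), this proves the claim when $\theta\le c$.

*Backlog and chatter.* We have $\bar x_0(y,\theta\hat\nu)=y$ for $y\in S$. Lemma 10(c) then gives

$$\|x_{kh}-z_k\|+\operatorname{dist}(x_{kh},S)\le C(\delta_k+\theta\Delta_k). \tag{15}$$

By (11), throughout frame $k$ we have $\|Q_t\|\le Ch(\theta+\delta_k+\theta\Delta_k+\xi_k)$. So the backlog is at most $Ch\theta=CK\sqrt h$. The allocation changes once per frame, and

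$$\|x_{(k+1)h}-x_{kh}\|\le\|x_{(k+1)h}-z_{k+1}\|+\tfrac12\|\nu_{k+1}-\nu_k\|.$$

By (15) and Claim II, the limiting mean of the right side is at most $C/\sqrt h$. So the chatter is at most $Ch^{-3/2}$.

*Gap.* Consider the polyhedral function $f_0+\hat\nu^\top g$, extended by $+\infty$ outside $X$. At $x=x_{kh}$ it has the subgradient

$$\frac{z_k-x-A^\top(\nu_k-\theta\hat\nu)}{\theta}-\nabla(f-f_0)(x).$$

On $G_k$, (15) bounds its norm by $Cb$, with $C$ independent of $b$. A polyhedral function has only finitely many distinct subdifferentials, all closed. So for small $b$, zero is also a subgradient, and $f_0(x)+\hat\nu^\top g(x)=f^*$.

Suppose in addition that $\xi_k\le b\theta$. If $\hat\nu_i>0$, then $g_i$ vanishes on $S$, so (11) and (15) give $Q_{t,i}\ge h\theta(\hat\nu_i-Cb)>0$ for $kh\le t\le(k+1)h$. Hence $\hat\nu^\top I_t=0$ during the frame, and

$$e_t=f(x)-f_0(x)\le C\Delta_k^2 .$$

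The remaining event has limiting probability at most $Ce^{-cK^2}$, and $e_t$ is bounded. By Lemma 1, the gap is at most $C\|\Delta\|_*^2+Ce^{-cK^2}$. This gives both stated bounds. ∎

## V. Application example

We adapt the cloud problem of [1], letting jobs wait in one queue per type until a cluster takes them. Cluster $j$ serves type $i$ at rate $x_{ij}\ge0$. This occupies $n_j=\sum_ix_{ij}/\mu_{ij}$ servers, up to a fixed capacity. Then

$$f(x)=\sum_jc_j(n_j),\qquad g_i(x)=\lambda_i-\sum_jx_{ij}.$$

Service is deterministic. The arrival vectors are i.i.d. and bounded, with mean $\lambda$ and nonsingular covariance, and they vanish with positive probability. The minimization in (8) separates over clusters, and each cluster needs only its own data and the queue lengths.

*Example 1:* Take the service rates and costs of [1],

$$\mu=\begin{bmatrix}2&1&1\\3&1&3\\1&1&1\end{bmatrix},\qquad c_j(n)=\max\{n,\,2n-50\},$$

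with $100$ servers per cluster and $\lambda=(120,50,50)$.

At the prices $\hat\nu=(1,\frac13,1)$, a server earns at most $2$ in cluster 1 and at most $1$ elsewhere. So $f^*\ge\hat\nu^\top\lambda-50$. Equality is reached by serving type 1 in cluster 1 and type 2 in cluster 3, and splitting type 3 equally between clusters 2 and 3. The same holds for all nearby $\lambda$, so the multiplier is unique, although the solution is not.

Assumption 1 holds with $v=-\lambda$ and $c_0=50$. Therefore

$$q^*(\varepsilon,s)\asymp\log(1/\varepsilon)+\min\{s^{-1/3},1/\varepsilon\}.$$

For $s\ge\varepsilon^3$, the decentralized policy (8) attains this within a factor $O(\sqrt{\log(1/\varepsilon)})$.

At the load $\lambda=(100,50,50)$ used in [1], both $(1,\frac13,1)$ and $(\frac12,\frac13,1)$ are multipliers. Theorem 7(a) then shows that a constant allocation already has the optimal order.

## VI. Conclusion

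For a convex program with a nonzero multiplier and noisy queues, improving on the order of static overprovisioning at backlog $q$ requires chatter of order at least $q^{-3}$. In the nondegenerate classes of Theorem 7, that amount also suffices to reach the best tradeoff between gap and backlog. Under the hypotheses of Corollary 9, the proximally regularized saddle point dynamics lose at most a factor $O(\sqrt{\log(1/\varepsilon)})$ in backlog.

Two questions remain open. For arbitrary convex programs our bounds differ by a logarithm, and we do not have an exact formula. We also do not know how the controller (8) performs with nonlinear constraints or without strict complementarity.

## Appendix: Proof of Lemma 4

*Proof:* Define thresholds $b_N=2B$ and $b_k=b_{k+1}+4B^2/u_k$ for $k<N$. Start from $Y_0=b_0$ at level $0$. From level $k$, move to $k+1$ as soon as $Y_t\le b_{k+1}$ (if $k<N$), and to $k-1$ as soon as $Y_t\ge b_{k-1}$ (if $k>0$).

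The increments of $Y_t$ are at most $2B$ in absolute value, and the thresholds are at least $4B$ apart. So each visit to level $k$ starts within $2B$ of $b_k$. Moreover, $I'_t=0$ except at level $N$, and $Y_t>b_0$ only at level $0$.

*Mean of $Y_t$.* The variable $Z_t=[Y_t-b_0]^+$ satisfies

$$\mathbb E[Z_{t+1}^2-Z_t^2\mid\mathcal F_t]\le-2u_0Z_t+4B^2 .$$

Hence $\operatorname{avg}(Y_t)\le b_0+2B^2/u_0$, which is the first bound. Also $\mathbb EZ_T=O(\sqrt T)$.

*A single visit.* During a visit to a level $1\le k<N$, the process $\exp(-2u_kY_t/B^2)$ is a supermartingale, because $\mathbb E[e^{aw_t}\mid\mathcal F_t]\le e^{a^2B^2/2}$. Leaving toward $k+1$ requires a drop of at least $2B^2/u_k$. Given the past, this has probability at most $e^{-4}<1/5$.

During a visit to any level $k\ge1$, the net increase of $Y_t$ never exceeds $8B^2/u_0$. By optional stopping, the visit has mean duration at most $8B^2/u_0^2$, and the sum of $I'_t$ over it has mean at most $8B^2/u_0$.

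*Counting visits.* Let $M_k$ be the expected number of transitions from $k$ to $k+1$ up to time $T$, with $M_N=0$. The increments of $Y_t$ made at level $0$ have expected sum at least $-u_0T$. Each completed visit to level $0$ lowers $Y_t$ by at least $4B^2/u_0$, and an unfinished one raises it by at most $Z_T$. Thus

$$M_0\le\frac{u_0^2\,T}{4B^2}+o(T).$$

Transitions from $k+1$ to $k$ never outnumber those from $k$ to $k+1$. So for $k\ge1$, the expected number of visits to level $k$ begun by time $T$ is at most $M_{k-1}+M_k$. It follows that $M_k\le(M_{k-1}+M_k)/5$, that is, $M_k\le M_{k-1}/4$.

Both the visits to level $k$ and the transitions between $k$ and $k+1$ therefore have frequency at most $C4^{-k}u_0^2$. Multiplying by the bounds for a single visit gives the remaining assertions. ∎
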